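# How Far a Cancellation Propagates in a Linear Gaussian DAG Model: A Complete Rule and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

In causal discovery, one independence that d-separation does not explain can force others. The RCPC algorithm of Lee and Kocaoglu exploits this by propagating cancelled paths. We determine how far such propagation can be improved for linear Gaussian models on a given DAG with one additional conditional independence between two variables. We describe the irreducible factors of the polynomial behind each independence, and obtain a sound and complete graphical rule that runs in polynomial time. If adjacency faithfulness is assumed, more independences are forced. A polynomial-time rule is then still complete when the given independence violates orientation faithfulness, which is the case RCPC uses. For a general independence the problem becomes coNP-hard, already when the cancelled path is a single collider.

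## 1 INTRODUCTION

Constraint-based algorithms usually assume faithfulness, and distributions that nearly violate it can occupy a large volume [Uhler et al., 2013]. The conservative PC algorithm (CPC) assumes only *adjacency faithfulness*: adjacent variables are dependent given every set of other variables [Ramsey et al., 2006]. Lee and Kocaoglu [2024] showed that CPC is incomplete and proposed RCPC. Its rule R5 recognizes an independence as a cancellation and then discards other independences that the same cancellation explains. Their Theorem A.2 proposes conditions for this propagation. We ask which independences are forced, and how hard it is to find them.

The closest earlier work is by Drton et al. [2024], who pose this question for Gaussian models as their Problem 3.2. They characterize when the additional independence splits the model into DAG models. They also give an algebraic test that is sufficient but not necessary, and they conjecture that the gaussoid axioms always suffice. For arbitrary sets of premises, Gaussian implication is complete for the universal theory of the reals [Boege, 2022]. We solve Problem 3.2 in polynomial time, give a counterexample to the conjecture, and show that adjacency faithfulness makes the problem hard.

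We use the Bayes-ball description of d-connection [Shachter, 1998] and the block decomposition of Dulmage and Mendelsohn [1958]. Our irreducibility lemma adapts a theorem of Frobenius on generic determinants [Brualdi and Ryser, 1991] to matrices in which a variable can occur twice. Sullivant et al. [2010] determined which covariance minors vanish identically, and Draisma et al. [2013] expanded the others without cancellation. Peña [2023] factored partial covariances in singly connected graphs.

### 1.1 PROPAGATION ALONG CANCELLED PATHS IS NOT COMPLETE

Write $b$ for edge coefficients and $\omega$ for noise variances.

**Example 1.** Take the edges $C_1\to B\leftarrow C_2$, $B\to A$, $B\leftarrow P\to A$ and $B\to D\to A$. Then
$$\operatorname{Cov}(C_i,A\mid D)=\frac{b_{C_iB}\,\omega_{C_i}}{\operatorname{Var}D}\left(b_{BA}\omega_D-b_{PA}b_{PB}b_{BD}^2\omega_P\right).$$
The bracket can vanish in an adjacency-faithful model, as we check in Section 2. Under adjacency faithfulness, $C_1\perp A\mid D$ therefore forces $C_2\perp A\mid D$. Yet no cancelled path from $C_1$ to $A$ is part of a path from $C_2$ to $A$.

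**Example 2.** Take $A\to B\leftarrow C$ and $D_1\leftarrow B\to D_2$. With $t=(b_{BD_1},b_{BD_2})^\top$,
$$\operatorname{Cov}(A,C\mid D_1,D_2)=-b_{AB}b_{CB}\,\omega_A\omega_C\;t^\top\operatorname{Var}(D_1,D_2)^{-1}t .$$
If this vanishes, then $A\to B\leftarrow C$ is a *self-cancelling* path in the terminology of Lee and Kocaoglu. Positive definiteness gives $b_{AB}b_{CB}=0$ or $t=0$. Hence $A\perp C\mid D_1,D_2$ forces $A\perp C\mid D_1$.

The gaussoid axioms cannot derive this implication. They hold for the vanishing almost-principal minors of every real symmetric matrix whose principal minors are nonzero [Matúš, 2005]. In the formula for the covariance matrix, set all coefficients to $1$ and $(\omega_A,\omega_B,\omega_C,\omega_{D_1},\omega_{D_2})=(1,1,1,4,-4)$. Each principal minor is a positive number times one of $1$, $\pm4$, $-16$ or $k\pm4$ with $k\in\{1,2,3\}$, so it is nonzero. All d-separations still hold, because they are polynomial identities. The displayed expression is $0$, while $\operatorname{Cov}(A,C\mid D_1)=-1/7$. This refutes the conjecture of Drton et al., read as a statement about their Problem 3.2.

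## 2 THE PROPAGATION RULE

Fix a DAG $G=(V,E)$ and the model
$$h_vX_v=\sum_{p\to v}b_{pv}X_p+\varepsilon_v,\qquad \varepsilon_v\sim N(0,\omega_v)\text{ independent},$$
with $h_v,\omega_v>0$ and real $b_{pv}$. One may always take $h_v=1$, but keeping it simplifies the algebra. A *statement* $\sigma=(A,C\mid S)$ asserts $X_A\perp X_C\mid X_S$, for distinct $A,C\notin S$. It *forces* $\tau$ if all parameters that satisfy $\sigma$ satisfy $\tau$. The conditioning sets may differ. Conclusions about sets of variables reduce to such statements, since the model is Gaussian.

The *ball graph* $D_S$ has two states $v^\uparrow,v^\downarrow$ for each $v\notin S$, and one state $v^\bullet=v^\uparrow=v^\downarrow$ for each $v\in S$. Its arcs are:

- $v^\uparrow\to v^\downarrow$ for each $v\notin S$;
- $p^\downarrow\to v^\downarrow$ and $v^\uparrow\to p^\uparrow$ for each edge $p\to v$ with $p\notin S$.

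The statement $\sigma$ is d-connected exactly when $A^\uparrow$ reaches $C^\downarrow$ [Shachter, 1998]. In that case we define four objects.

- The *bottlenecks* $d_0=A^\uparrow,\dots,d_r=C^\downarrow$ are the states on every path from $A^\uparrow$ to $C^\downarrow$, numbered along one such path.
- Consecutive bottlenecks $a,z$ bound a *segment*. Its *interior* consists of the inner states of all walks from $a$ to $z$ that meet $a$ and $z$ only at their ends.
- A *loop* is a strongly connected component of $D_S$ minus the bottlenecks that lies in no interior.
- A *gate* is a vertex $v\notin S$ such that $v^\downarrow$ and $v^\uparrow$ are bottlenecks, in that order.

Each state has two labels:

| state | $v^\uparrow$ | $v^\downarrow$ | $v^\bullet$ |
|---|---|---|---|
| row | $e_v$ | $x_v$ | $e_v$ |
| column | $x_v$ | $e_v$ | $e_v$ |

The *block* of a segment from $a$ to $z$ with interior $I$ consists of the rows of $I\cup\{a\}$ and the columns of $I\cup\{z\}$. The block of a loop consists of the rows and columns of its states. A block is *cancellable* if its row and column sets differ and it does not come from a one-state loop. Two blocks *match* if they are equal, possibly after exchanging rows with columns.

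Blocks are submatrices of the symmetric matrix
$$M=\begin{pmatrix}-\Omega&N\\N^\top&0\end{pmatrix},\qquad \Omega=\operatorname{diag}(\omega),\quad N_{vv}=h_v,\quad N_{vp}=-b_{pv},$$
indexed first by the $e_v$ and then by the $x_v$. Let $f_\sigma$ be the determinant of $M$ after deleting the rows and columns $x_s$ for $s\in S$, the row $x_C$, and the column $x_A$. Then $\sigma$ holds exactly when $f_\sigma=0$.

**Theorem 2.1.** (Sources of cancellation) Let $\sigma=(A,C\mid S)$ be d-connected. Up to sign, $f_\sigma$ is the product of the determinants of its blocks, and each is irreducible in $\mathbb R[h,b,\omega]$. The statement holds exactly when a cancellable block is singular, or some gate has total effect zero on every member of $S$.

**Corollary 2.2.** (One cancellation) For each cancellable block $\beta$, there are parameters at which the true statements are exactly the d-separated ones and those with a block matching $\beta$. At these parameters, all edges violating adjacency faithfulness and all unshielded triples violating orientation faithfulness have a vertex in common.

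**Theorem 2.3.** (Complete propagation) A d-connected statement $\sigma=(A,C\mid S)$ forces $\tau=(X,Y\mid Z)$ if and only if $\tau$ is d-separated or both of the following hold:

1. Every cancellable block of $\sigma$ matches a block of $\tau$.
2. Every directed path from a gate of $\sigma$ to $Z$ meets $S$. Paths of length zero count.

These conditions can be checked in polynomial time.

We next restrict to adjacency-faithful parameters. Call a cancellable block *erasing* if it matches a block of $(U,W\mid T)$ for some edge $U\to W$ and some $T$.

**Theorem 2.4.** (Completing the propagation in R5) Let $\sigma$ be d-connected and have no gate. Under adjacency faithfulness, $\sigma$ forces $\tau$ if and only if $\tau$ is d-separated or every non-erasing cancellable block of $\sigma$ matches a block of $\tau$. This can be checked in polynomial time. The theorem applies to $(A,C\mid S)$ whenever $\langle A,B,C\rangle$ is an unshielded collider with $B\in S$, or an unshielded non-collider with $B\notin S$.

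To illustrate, $(C_1,A\mid D)$ in Example 1 has two cancellable blocks. The segment $C_1^\downarrow\to B^\downarrow$ is erasing. The segment from $B^\downarrow$ to $A^\downarrow$ has interior $\{D^\bullet,B^\uparrow,P^\uparrow,P^\downarrow\}$, and at $h=1$ its determinant is the bracket in the example, up to sign. This segment also occurs in $(C_2,A\mid D)$. It could erase only the edge between its end vertices $B$ and $A$. But it has $x_B$ as both a row and a column, and no block of $(B,A\mid T)$ does. Corollary 2.2 thus supplies an adjacency-faithful model in which the bracket vanishes.

The restriction on gates cannot be removed unless P = NP.

**Theorem 2.5.** (Lower bound) Given $G$, $\sigma=(A,C\mid S)$ and $\tau$, it is coNP-hard to decide whether $\sigma$ forces $\tau$ in all adjacency-faithful linear Gaussian models on $G$. This holds even when $A\to B\leftarrow C$ is the only path between $A$ and $C$.

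## 3 CONCLUSION

For a linear Gaussian model on a given DAG, the consequences of one additional independence can be read from the ball graph. Under adjacency faithfulness this remains efficient for the independences from which R5 starts, while one self-cancelling collider makes it coNP-hard. These results concern the propagation step for a given graph. They do not provide a complete orientation algorithm.

# Supplementary Material

## A BLOCKS OF A STATEMENT

Let $M_S$ be $M$ without the indices $x_s$, $s\in S$. The Schur complement of $-\Omega$ in $M_S$ is the precision matrix restricted to $V\setminus S$. Its inverse is the covariance given $X_S$. By Cramer's rule, $\sigma$ holds exactly when $f_\sigma=0$.

The row labels identify the states with the rows of $M_S$, and likewise for columns. The entry in the row of state $u$ and the column of state $u'$ is a nonzero polynomial exactly when $u=u'$ or $u\to u'$ is an arc. The *mirror* map exchanges $v^\uparrow$ with $v^\downarrow$. It reverses arcs and exchanges row and column labels.

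For a block, let $\delta(i)\in\{0,1,2\}$ count the occurrences of the index $i$ as a row or column. The *inner states* of a block are those of its interior or loop. Each inner state of a vertex $v$ contributes $2$ to $\delta(e_v)+\delta(x_v)$, and each end state contributes $1$. So this sum is odd exactly at the end vertices of a segment whose two end vertices differ.

**Lemma A.1.** (Order of bottlenecks) If a walk from $d_j$ to $d_k$ has no inner bottleneck, then $k\le j+1$. Interiors are pairwise disjoint and contain no bottleneck. A segment whose ends are states of the same vertex has equal row and column sets.

*Proof.* If $k>j+1$, splice the walk into the path that numbers the bottlenecks. The result avoids $d_{j+1}$, a contradiction. So along any walk the bottleneck index rises by at most one at a time. In particular, a walk from $d_{i-1}$ to $d_i$ that meets these only at its ends meets no other bottleneck. A state common to the $i$th and $j$th interiors, with $i<j$, would give a forbidden walk from $d_{i-1}$ to $d_j$. Finally, if the ends of a segment are mirror images, its interior is invariant under the mirror map. □

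A *term* of a square submatrix is a bijection from rows to columns that uses only nonzero entries.

**Lemma A.2.** (No cancellation of terms) The monomial of every term of a square submatrix of $M$ occurs in its determinant.

*Proof.* View a term as a digraph on the indices of $M$. It consists of disjoint cycles and paths, and each path runs from an index that is only a row to one that is only a column. The monomial determines the underlying undirected multigraph. So two terms with the same monomial differ by reversing cycles. Replacing a cyclic permutation by its inverse preserves the sign. □

**Lemma A.3.** (Product formula) If $\sigma$ is d-separated, then $f_\sigma=0$. Otherwise $f_\sigma\ne0$, and up to sign it is the product of the block determinants.

*Proof.* A term of $f_\sigma$ is a path from $A^\uparrow$ to $C^\downarrow$ in $D_S$, together with disjoint cycles covering the other states. Fixed points count as cycles. Lemma A.2 gives the claims about vanishing.

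By Lemma A.1, the path visits the bottlenecks in order and stays in the corresponding interior between consecutive ones. Each cycle avoids the bottlenecks, so it lies in one interior or one loop. The blocks partition the rows and the columns, and every term respects this partition. □

**Lemma A.4.** (Irreducibility) The determinant $P$ of a block is irreducible and involves every variable occurring in the block.

*Proof.* We first show that deleting the row of any state $j$ and the column of any state $i$ leaves a matrix with a term. For a loop, use a path from $i$ to $j$ and fix the other states.

For a segment from $a$ to $z$, we need two disjoint paths from $\{a,i\}$ to $\{j,z\}$ within the segment, where trivial paths are allowed. By Menger's theorem, it suffices that no single state separates these sets. An interior state does not, because it is not a bottleneck. The state $a$ does not, because $i$ reaches $z$ without it. The state $z$ does not, because $a$ reaches $j$ without it.

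By Lemma A.2, all cofactors $\Delta_{ij}$ are nonzero, and every variable of the block occurs in $P$.

Suppose $P=P_1P_2$. Call a variable *single* if it occupies one position of the block. It then occurs in exactly one factor. For single variables $y,y'$ at positions $(i,j),(i',j')$, Jacobi's identity gives
$$\partial_yP\,\partial_{y'}P-P\,\partial_y\partial_{y'}P=\pm\Delta_{ij'}\Delta_{i'j}\ne0 .$$
The left side would vanish if $y$ and $y'$ lay in different factors. So we may assume that all single variables lie in $P_1$.

Any other variable occupies two positions $(e_v,x_u)$ and $(x_u,e_v)$. Then $\omega_v$ is a single variable of the block. Give weight $2$ to $\omega_v$, weight $1$ to $h_v$ and all $b_{pv}$, and weight $0$ to the rest. The polynomial $P$ is homogeneous of weight $2$, so both factors are homogeneous. Since $P_1$ involves $\omega_v$, the factor $P_2$ has weight $0$ and does not involve our variable. Thus $P_2$ is constant. □

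**Lemma A.5.** (Uniqueness)

(a) A cancellable loop has exactly one vertex $v$, its *root*, such that $\delta(x_v)=1$ and an entry of the block joins $x_v$ to some $e_u$ with $\delta(e_u)=2$. One state of the root is in the loop, and the other is a bottleneck.

(b) If a cancellable block and a block of any statement have proportional determinants, then they match.

*Proof.* Call an index *odd* if $\delta=1$. Call $v\notin S$ *lone* if it is not an end vertex and exactly one of its states is inner. A lone vertex has two odd indices, joined by the entry $h_v$. Each end vertex of a cancellable segment has one odd index. There are no other odd indices.

Let $v$ be lone. If $v^\downarrow$ is inner, it has a successor $u^\downarrow$ in the segment or loop. If $v^\uparrow$ is inner, it has a predecessor $u^\uparrow$ there. Either way, an entry joins $x_v$ to $e_u$ for a child $u$ of $v$.

Suppose such an entry has $\delta(e_u)=2$. Then the walk $u^\uparrow\to v^\uparrow\to v^\downarrow\to u^\downarrow$ starts at a state supplying a row of the block and ends at one supplying a column. In a segment, this makes both states of $v$ inner, which is impossible. In a loop, the missing state of $v$ must be a bottleneck with arcs both from and to the loop. At most one bottleneck has this property: two would be consecutive by Lemma A.1, and the loop would lie in the interior between them.

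Now start at any lone vertex and pass to such children as long as they are lone. The process ends because $G$ is acyclic. It shows that every odd index is linked, through entries joining odd indices, to an odd index of an end vertex (in a segment) or of the unique root (in a loop). A cancellable loop has a lone vertex, so (a) follows.

For (b), scaling row and column $i$ of $M$ by $\lambda$ scales the determinant by $\lambda^{\delta(i)}$. So the two blocks have the same $\delta$. By Lemma A.4 they have the same variables. Colour an odd index blue if it has the same role, row or column, in both blocks, and red otherwise. Odd indices joined by an entry have opposite roles in each block, and hence the same colour. For a loop, all odd indices therefore have one colour.

Both blocks are square, so the number of red indices is even. In a segment each lone vertex contributes zero or two red indices, so the two end vertices have the same colour. Again all odd indices have one colour, which means that the blocks match. □

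Let $t^v_u$ be the total effect of $v$ on $u$: the sum, over directed paths from $v$ to $u$, of the products of the weights $b_{pq}/h_q$. Let $\tilde t^{\,v}_u$ be the same sum over paths with no inner vertex in $S$. Splitting paths at their first vertex in $S$ gives a unitriangular relation between $t^v_S$ and $\tilde t^{\,v}_S$. So one of these vectors vanishes exactly when the other does. In that case, $t^v_u=0$ whenever every directed path from $v$ to $u$ meets $S$.

**Lemma A.6.** (Gates)

(a) A block that is not cancellable is nonsingular for all parameters, unless it is a segment from $v^\downarrow$ to $v^\uparrow$. Such a segment is singular exactly when $t^v_S=0$.

(b) If $v$ is any gate of $\sigma$ and $t^v_S=0$, then $\sigma$ holds.

*Proof.* (a) A one-state loop has determinant $h_v$ or $-\omega_v$. Any other such block is a principal submatrix of $M$, with indices $e_u$ for $u\in F$ and $x_u$ for $u\in U$. Taking a Schur complement and using $\omega>0$, it is singular exactly when $N_{F,U}\,y=0$ for some $y\neq0$. If $U\subseteq F$, triangularity of $N_{U,U}$ excludes this.

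The only remaining case is a segment from $v^\downarrow$ to $v^\uparrow$, where $U=(F\setminus S)\cup\{v\}$. Every directed path from $v$ to $F$ without inner vertices in $S$ lies in the segment. So does every such path to $S$, since we can descend it and climb back. The equations indexed by $F\setminus S$ therefore give $y_u=y_v\tilde t^{\,v}_u$, and the remaining equations say $y_v\tilde t^{\,v}_S=0$.

(b) Let $X'$ solve the model with the same noises and with all coefficients out of $v$ set to zero. Then $X_u=X'_u+t^v_uX_v$ for $u\ne v$. A gate is neither $A$ nor $C$. A directed path from $v$ to $C$ avoiding $S$ would bypass the bottleneck $v^\uparrow$. One from $v$ to $A$, climbed backwards, would bypass $v^\downarrow$. Hence $t^v_A=t^v_C=0$, and $X=X'$ on $S\cup\{A,C\}$. In the ball graph for $X'$, the state $v^\downarrow$ has no outgoing arc. So $\sigma$ is d-separated there. □

## B PROOFS OF THEOREM 2.1 AND COROLLARY 2.2

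*Proof of Theorem 2.1.* Combine Lemmas A.3, A.4 and A.6. □

*Proof of Corollary 2.2.* The block $\beta$ has a single variable that is an edge coefficient. This is clear for size one. For larger sizes, take a row whose index is not a column. It has at least two nonzero entries, because all cofactors are nonzero. These entries are single, none is an $\omega$, and at most one is an $h$.

So $\det\beta=\alpha b+\gamma$ for an edge coefficient $b$, where $\alpha\ne0$ and neither $\alpha$ nor $\gamma$ involves $b$. Let $F$ be the product of the determinants of all blocks, of all d-connected statements, that do not match $\beta$. Divide to obtain
$$\alpha^kF=Q\det\beta+R,$$
with $R$ free of $b$. By Lemmas A.4 and A.5, the irreducible polynomial $\det\beta$ divides neither $F$ nor $\alpha$, so $R\ne0$. Choose admissible values of the other parameters with $\alpha R\ne0$, and set $b=-\gamma/\alpha$. Then $\det\beta=0$ and $F\ne0$, which proves the first claim.

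Let $v$ be an end vertex or the root of $\beta$. These are determined by the block up to matching. So every statement with a matching block has a state of $v$ as a bottleneck. A statement that violates faithfulness on an edge or unshielded triple is d-connected by that edge or triple. All its bottlenecks are states of those vertices, so $v$ is among them. □

## C PROOF OF THEOREM 2.3

*Proof.* We may assume that $\tau$ is d-connected.

**Step 1: gates are inherited.** Assume condition 1, and let $v$ be a gate of $\sigma$, with $v^\downarrow=d_j$ and $v^\uparrow=d_k$. We show by induction on $j$ that if $v\notin Z$, then $v$ is a gate of $\tau$.

Let $J$ be the block of the segment ending at $d_j$, and $J'$ that of the segment starting at $d_k$. Both segments exist. Both blocks are cancellable, with $\delta(e_v)=1$ and $\delta(x_v)=0$. A block of $\tau$ with these values must be a segment that ends at $v^\downarrow$ or starts at $v^\uparrow$. If $J$ and $J'$ do not match each other, then $\tau$ has a segment of each kind. So both states of $v$ are bottlenecks of $\tau$.

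If $J$ and $J'$ match, then $d_{j-1}$ and $d_{k+1}$ are the two states of one vertex $w$. The arc $w^\uparrow\to w^\downarrow$ and Lemma A.1 give $d_{j-1}=w^\downarrow$. The block $J$ contains $x_w$, so $w\notin Z$. By induction, $w$ is a gate of $\tau$. The segment of $\tau$ matching $J$ runs from $w^\downarrow$ to $v^\downarrow$, or from $v^\uparrow$ to $w^\uparrow$. Hence one state of $v$ lies on every walk from $w^\downarrow$ to $w^\uparrow$ in $D_Z$. The mirror map permutes these walks, so the other state does too. Again both are bottlenecks of $\tau$.

If $v^\uparrow$ came first, the arc $v^\uparrow\to v^\downarrow$ would make the two states consecutive. The only segment ending at $v^\downarrow$ or starting at $v^\uparrow$ would then have $\delta(e_v)=2$, a contradiction. So $v$ is a gate of $\tau$.

**Step 2: soundness.** Assume both conditions, and let $\sigma$ hold. If a cancellable block of $\sigma$ is singular, then $\tau$ holds by condition 1. Otherwise $t^v_S=0$ for some gate $v$. Condition 2 gives $v\notin Z$ and $t^v_Z=0$. By Step 1 and Lemma A.6(b), $\tau$ holds.

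**Step 3: completeness.** If condition 1 fails, Corollary 2.2 gives a counterexample. Suppose it holds and condition 2 fails. Take a directed path $\pi$ from a gate $v$ to some $z\in Z$ that avoids $S$ and meets $Z$ only at $z$. Set to zero the coefficients of all edges that leave a vertex of $\pi$ and are not edges of $\pi$. Then $t^v_S=0$, so $\sigma$ holds for all values of the remaining parameters. By Lemma A.3, it suffices to show that $\tau$ stays d-connected after these edges are deleted.

If $v=z$, the deleted edges give no arcs of $D_Z$. Otherwise $v$ is a gate of $\tau$. Take a path $\rho$ from $X^\uparrow$ to $Y^\downarrow$ in $D_Z$. Every state of a vertex of $\pi$, other than $v^\downarrow$, reaches $v^\uparrow$ along $\pi$ without meeting $v^\downarrow$. So the part of $\rho$ before $v^\downarrow$ contains no such state. By the mirror argument, the part after $v^\uparrow$ contains no further state of a vertex of $\pi$.

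An edge out of $u$ gives only arcs that leave $u^\downarrow$ or enter $u^\uparrow$. Both parts of $\rho$ therefore survive. Join them by descending $\pi$ to $z^\bullet$ and climbing back.

Bottlenecks, interiors, loops and condition 2 are all computed by polynomially many graph searches. □

## D PROOF OF THEOREM 2.4

*Proof.* Without gates, $\sigma$ holds exactly when a cancellable block is singular. Adjacency faithfulness excludes the erasing blocks, which proves soundness. For a non-erasing block, the parameters in Corollary 2.2 are adjacency faithful, which proves completeness.

A triple as in the theorem gives one of the paths
$$A^\uparrow A^\downarrow B^\bullet C^\uparrow C^\downarrow,\qquad A^\uparrow A^\downarrow B^\downarrow C^\downarrow,\qquad A^\uparrow B^\uparrow C^\uparrow C^\downarrow,\qquad A^\uparrow B^\uparrow B^\downarrow C^\downarrow .$$
None visits a state $v^\downarrow$ before a distinct state $v^\uparrow$, so there is no gate.

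It remains to recognize erasing blocks without trying every $T$. For a block $\beta$ and an edge $U\to W$, define:

- $V_\beta$: the vertices with an index in $\beta$, together with $U$ and $W$;
- $O$: the vertices $u\in V_\beta\setminus\{U,W\}$ with $\delta(x_u)=0$;
- $H$: the set $O\cup\{U,W\}$ with all its ancestors;
- $T^*=O\cup(H\setminus V_\beta)$.

We claim that a cancellable block $\beta$ of any $(U,W\mid T)$ is also a block of $(U,W\mid T^*)$. Since $T^*$ is the same for matching blocks, one test per edge then suffices.

The path $U^\uparrow U^\downarrow W^\downarrow$ shows that the bottlenecks are $U^\uparrow$, $W^\downarrow$ and possibly $U^\downarrow$. So $\beta$ is either the last segment or, by Lemma A.5(a), a loop containing $W^\uparrow$. We have $T\cap V_\beta=O$. We also have $V_\beta\subseteq H$: within the segment or loop, follow down-states forward and up-states backward until reaching a state of $O\cup\{U,W\}$.

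Let $o\in H\setminus V_\beta$. We prove two facts.

*First, $o$ has no parent $u\in V_\beta\setminus(O\cup\{U,W\})$.* Such a $u$ would have an inner state in $\beta$. Extend $u\to o$ to a directed path ending at its first vertex $y$ in $T\cup\{U,W\}$.

- If $y\in T$, descending and climbing gives a closed walk through the states of $u$ and $o$ that avoids the bottlenecks.
- If $y=U$, climbing from $U^\uparrow$ to $u^\uparrow$ and descending again puts the states of $u$ and $o$ in the first interior.
- If $y=W$ and $\beta$ is a segment, the descent to $W^\downarrow$ puts $o^\downarrow$ in its interior.
- If $y=W$ and $\beta$ is a loop, the climb from $W^\uparrow$ puts $o^\uparrow$ in that loop.

In each case a state of $o$ is inner in $\beta$, a contradiction.

*Second, $o$ is not a child of both $U$ and $W$.* Otherwise it is an ancestor of $O\subseteq T$, and there is a walk $U^\downarrow\to o^\downarrow\to\cdots\to o^\uparrow\to W^\uparrow\to W^\downarrow$. This puts $o^\downarrow$ and $W^\uparrow$ in the last interior, which contradicts both possibilities for $\beta$.

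Call a walk *proper* if it never enters $U^\uparrow$ and never leaves $W^\downarrow$. In $D_{T^*}$, a proper walk between states of $V_\beta$ stays among those states. Indeed, a walk that descends out of $H$ cannot return. By the two facts, a proper walk can enter $o^\bullet$, for $o\in H\setminus V_\beta$, only from $U^\downarrow$, and could then continue only to $U^\uparrow$. On the states of $V_\beta$, the graphs $D_T$ and $D_{T^*}$ agree.

Consequently, every bottleneck for $T$ remains one for $T^*$. If $\beta$ is a segment, all its defining walks survive and no new ones appear, so its ends and interior are unchanged. If $\beta$ is a loop, it stays strongly connected and its component cannot grow. Nor can it lie in an interior for $T^*$. The walk witnessing that would put it in an interior for $T$, after adding the arc $U^\uparrow\to U^\downarrow$ or $U^\downarrow\to W^\downarrow$ if needed. □

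## E PROOF OF THEOREM 2.5

*Proof.* Let $\varphi$ be a CNF formula with nonempty clauses $1,\dots,m$. We take $h=1$. Build a DAG with these edges:

- $A\to B\leftarrow C$, $\;B\to P$, $\;B\to P'$ and $P\to K$;
- $P\to L_\ell\leftarrow P'$ for each literal $\ell$;
- $K\to Q_y$, $\;L_y\to Q_y$ and $L_{\neg y}\to Q_y$ for each variable $y$;
- for each occurrence $o$ of a literal $\ell$ in a clause $j$,
$$L_\ell\to F_o,\quad F_o\to H_o\to R_o,\quad F_o\to H'_o\to R_o,\qu F_o\to Y_{j-1},\quad R_o\to Y_j .$$

Let $S$ contain all $Q_y$ and $R_o$. Let $Z$ contain all $L_\ell$ and $Y_1,\dots,Y_{m-1}$. Put $\sigma=(A,C\mid S)$ and $\tau=(Y_0,Y_m\mid Z)$. We show that $\sigma$ forces $\tau$ under adjacency faithfulness exactly when $\varphi$ is unsatisfiable.

Write $t=t^B$. Then
$$\operatorname{Cov}(A,C\mid S)=-b_{AB}b_{CB}\,\omega_A\omega_C\;t_S^\top\operatorname{Var}(X_S)^{-1}t_S .$$
Adjacency faithfulness makes all coefficients nonzero, so $\sigma$ is equivalent to $t_S=0$.

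Let $g_o$ be the total effect of $F_o$ on $R_o$. Given the literal vertices, the covariance matrix of $(Y_0,\dots,Y_m)$ is tridiagonal, with off-diagonal entries
$$c_j=\sum_{o\text{ in clause }j}b_{F_oY_{j-1}}\,\omega_{F_o}\,g_o\,b_{R_oY_j}.$$
The corner entry of its inverse is $\pm c_1\cdots c_m$ divided by the determinant. So $\tau$ holds exactly when some $c_j=0$.

Suppose adjacency-faithful parameters satisfy $\sigma$ but not $\tau$. Since $t_K\ne0$ and $t_{Q_y}=0$, the numbers $t_{L_y}$ and $t_{L_{\neg y}}$ are not both zero. Hence some assignment makes every literal with $t_{L_\ell}=0$ true. Each clause has an occurrence with $g_o\ne0$. For that occurrence,
$$0=t_{R_o}=t_{L_\ell}\,b_{L_\ell F_o}\,g_o$$
shows that its literal is true. So $\varphi$ is satisfiable.

Conversely, take a satisfying assignment. Set all variances and coefficients to $1$, with three exceptions:

- $b_{P'L_\ell}=-1$ for true literals;
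- $b_{KQ_y}=-2$ for all variables;
- $b_{H'_oR_o}=-1$ for occurrences of false literals.

A true literal has $t_{L_\ell}=0$ and $g_o=2$. A false literal has $t_{L_\ell}=2$ and $g_o=0$. Thus $t_S=0$ and every $c_j>0$.

Finally, multiply every coefficient by $\eta>0$. All directed paths from $B$ to a given member of $S$ have the same length, so $t_S$ stays zero. Each $c_j$ stays positive. For every edge $U\to W$ and every $T$, the partial covariance of $U,W$ given $T$ is $\eta\,b_{UW}+O(\eta^2)$, where $b_{UW}\neq0$ is the unscaled coefficient. There are finitely many such expressions, so the model is adjacency faithful for small $\eta$. It satisfies $\sigma$ and violates $\tau$. □

## F ALGORITHMS

**Algorithm 1** Propagation of one independence

**Input:** A DAG $G$ and statements $\sigma=(A,C\mid S)$ and $\tau=(X,Y\mid Z)$. If adjacency faithfulness is assumed, $\sigma$ must have no gate.

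**Step 1.** If $\tau$ is d-separated, return *forced*. Otherwise, if $\sigma$ is d-separated, return *not forced*.

**Step 2.** Compute the cancellable blocks of both statements and the gates of $\sigma$.

**Step 3.** If adjacency faithfulness is assumed, discard each block of $\sigma$ that matches a block of $(U,W\mid T^*)$ for some edge $U\to W$, with $T^*$ as in Appendix D.

**Step 4.** Return *forced* if every remaining cancellable block of $\sigma$ matches a block of $\tau$ and no gate of $\sigma$ reaches $Z$ in $G-S$. Otherwise return *not forced*.
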